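\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\overset{p}{\rightarrow}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{How strongly can noisy prices reject the diurnal pattern?\\ A likelihood ratio limit and a Bahadur-optimal test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a $p$-value can vanish when intraday volatility is not a daily level times an unknown diurnal pattern. The data are $n$ prices on each of a fixed number of days. The efficient log-price is any It\^{o} semimartingale with positive volatility $\sigma$, so leverage, roughness and jump activity are unrestricted. The microstructure noise is serially independent and independent of the price, with a finite mean, a Lipschitz score and a deterministic scale of bounded variation. We prove that the log-likelihood ratio against a reference jump-diffusion with deterministic volatility $v$, divided by $\sqrt{n}$, converges in probability to $\int(\sigma-v)^{2}/(4\tau v)$, where $\tau^{-2}$ is the Fisher information of the noise. Hence no valid $p$-value is smaller than $\exp\{-\sqrt{n}(D+o_{p}(1))\}$, where $D$ is a minimum chi-square distance of the volatility path from the product form. We construct a $p$-value that attains this bound in all such models at once, without knowledge of the pattern or the noise density. For large $n$ it is valid uniformly over null models with fixed bounds on the drift, on the jump activity (of any index below two) and on the size and power variation of volatility. Two days suffice for a positive exponent. In contrast, a valid $p$-value that is a decreasing function of a consistent estimator of the usual quarticity-based index of heteroskedasticity has exponent zero.
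\end{abstract}

\section{Introduction}

Volatility depends strongly on the time of day. A large literature following Andersen and Bollerslev (1997) therefore writes it as the product of a level, which is fixed within the day, and a pattern, which repeats across days. Christensen, Hounyo and Podolskij (2018), henceforth CHP, turn this specification into a hypothesis that can be tested on prices with jumps and microstructure noise. They divide returns by an estimate of the pattern and compare two pre-averaged bipower variations, which amounts to comparing integrated quarticity with squared integrated variance. Their theory uses a growing number of days, a differentiable pattern and jumps of finite variation. In their simulations the test misses a sizable share of stochastic volatility paths even with one price per second. They leave open how much of this is due to the test and how much to the data.

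Settling that question requires a bound that applies to every test. We seek it in the sense of Bahadur (1967): the alternative is held fixed, and tests are ranked by the exponential rate at which their $p$-values vanish. This criterion suits the very small significance levels that arise from multiple testing, such as the level $0.05/1006$ used by CHP. It also gives an answer for each volatility path separately. The obstacle is that the bound is a limit of likelihood ratios, and the likelihood of a general stochastic volatility model with leverage, jumps and noise has no usable expression.

In this paper, we show that the limit exists nonetheless, and that it depends on the efficient price only through the realized path of $\sigma$. The result covers every It\^{o} semimartingale with positive volatility that is observed with independent noise having a smooth density. It identifies the best possible exponent for the diurnal hypothesis as
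\begin{equation}\label{eq:intro}
D=\inf_{a,u}\ \sum_{t=1}^{T}\int_{0}^{1}\frac{(\sigma_{t-1+s}-a_{t}u_{s})^{2}}{4\,\tau_{t-1+s}\,a_{t}u_{s}}\dd s .
\end{equation}
Here $a_{t}$ is the level on day $t$, $u$ is the pattern, and $\tau^{-2}$ is the Fisher information of the noise. For constant $\tau$, the quantity $4\tau D$ is Pearson's minimum chi-square for independence in a table whose rows are days, whose columns are times of day, and whose entries are spot volatilities. We then construct a single test that attains $D$ against all these alternatives. The same construction is optimal when the pattern is known, and when it is only known to be U-shaped. In both of those cases one day of data is enough.

Several strands of work are related. Vetter and Dette (2012) test the form of volatility under noise, while Andersen, Thyrsgaard and Todorov (2019) and Kokoszka et al.\ (2024) test the stability of the pattern over long samples. The optimality results for volatility tests that we know of concern shrinking alternatives; see Bibinger, Jirak and Vetter (2017), Bull (2017) and Brutsche and Riepl (2026). The likelihood theory of Gloter and Jacod (2001) and Rei\ss{} (2011) treats Gaussian noise and parametric or smooth deterministic volatility, and we borrow the blockwise spectral statistics of the latter. Without noise, the analogue of our limit is the specific relative entropy of Gantert (1991), for which Backhoff-Veraguas and Unterberger (2023) prove a pathwise formula for smooth martingale diffusions. The recent preprint \emph{The Bass martingale as the maximum entropy martingale} (2027) obtains the cost $E\int(\sigma-1)^{2}$ from scaled relative entropies, and one of its results concerns Brownian motion plus noise. We claim no priority for that connection, which corresponds to the case $v\equiv1$ of our formula, taken in expectation.

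Our contributions are the pathwise limit for general It\^{o} semimartingales under non-Gaussian noise, and the test that attains it. The construction uses three known ideas: capping a likelihood ratio (Huber, 1965), minimizing it over the null (Wasserman, Ramdas and Balakrishnan, 2020), and adapting to an unknown score (Stone, 1975). The step from likelihood ratios to $p$-values is due to Bahadur (1967) and Raghavachari (1970).

Section \ref{sec:setup} presents the model and the likelihood ratio limit. Section \ref{sec:stat} builds the statistic. Section \ref{sec:test} derives the optimal test and compares it with tests based on quarticity. Section \ref{sec:concl} concludes, and all proofs are in the appendix.

\section{Theoretical setup}\label{sec:setup}

The number of days $T$ is fixed, and day $t$ is the interval $[t-1,t)$. On a filtered space $(\Omega,\cF,(\cF_{t}),P)$, the efficient log-price is
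\begin{equation}\label{eq:X}
X_{t}=X_{0}+\int_{0}^{t}b_{s}\dd s+\int_{0}^{t}\sigma_{s}\dd W_{s}+(x1_{\{|x|\le1\}})\star(\mu-\nu)_{t}+(x1_{\{|x|>1\}})\star\mu_{t},
\end{equation}
where $W$ is a Brownian motion, $\mu$ is the jump measure of $X$, and $\nu(\mathrm{d}s,\mathrm{d}x)=\mathrm{d}s\,F_{s}(\mathrm{d}x)$ is its compensator.

\medskip\noindent\textbf{Assumption (X)}: $b$ and $\sigma$ are progressively measurable. Almost surely, $\sigma_{s}>0$ for almost every $s$, and $\int_{0}^{T}\big(|b_{s}|+\sigma_{s}^{2}+\int(x^{2}\wedge1)F_{s}(\mathrm{d}x)\big)\dd s<\infty$.

\medskip\noindent Apart from positivity, this only says that \eqref{eq:X} is well defined.

\subsection{Microstructure noise}

We observe $Y=(Y_{1},\ldots,Y_{nT})$, where $Y_{i}=X_{i/n}+\epsilon_{i}$. Throughout the paper, the $\epsilon_{i}$ are mutually independent and independent of $\cF_{T}$. Our optimality statements use the following condition.

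\medskip\noindent\textbf{Assumption (N)}: $\epsilon_{i}=\omega_{i/n}\eta_{i}$. The function $\omega$ is deterministic, of bounded variation, and satisfies $\inf\omega>0$. The $\eta_{i}$ are i.i.d.\ with $E|\eta_{1}|<\infty$ and have a positive $C^{1}$ density $\phi$ whose score $\psi=-\phi'/\phi$ is Lipschitz.

\medskip\noindent Examples are Gaussian noise, logistic noise and Student noise with more than one degree of freedom. The Fisher information $\mathcal{I}=E\psi(\eta_{1})^{2}$ is then finite, and we put $\tau_{s}=\omega_{s}/\sqrt{\mathcal{I}}$. For Gaussian noise, $\tau_{s}$ is the standard deviation.

\subsection{Hypotheses}

For an integer $R\ge1$, let $\cV_{R}$ be the set of right-continuous functions $v:[0,T)\to[1/R,R]$ such that $\sum_{i}(|v_{s_{i}}-v_{s_{i-1}}|\wedge1)^{R}\le R$ for all $s_{0}<s_{1}<\cdots$. Put $\cV=\bigcup_{R}\cV_{R}$. This allows for jumps and for H\"{o}lder regularity of any positive order. A hypothesis is a nonempty set $\cH\subset\cV$, and the null states that the path of $\sigma$ lies in $\cH$. Our main example is
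\[
\cH_{\mathrm{di}}=\{v\in\cV:\ v_{t-1+s}=a_{t}u_{s}\ \text{for some } a_{1},\ldots,a_{T}>0\text{ and }u:[0,1)\to(0,\infty)\}.
\]
For $T=1$ we consider two more. The first is $\cH_{u}=\{au:a>0\}$ for a known pattern $u\in\cV$, which is the problem that CHP face after estimating the pattern. The second is the set $\cH_{\cup}$ of $v\in\cV$ that are first nonincreasing and then nondecreasing.

Exponentially small error probabilities cannot be obtained by localization, so size is controlled under fixed bounds. Let $d(\epsilon,\epsilon')$ be the supremum of $|Ef(\epsilon)-Ef(\epsilon')|$ over $1$-Lipschitz functions $f$ with $|f|\le1$.

\medskip\noindent\textbf{Assumption (B$_{R}$)}: Almost surely, $\sigma\in\cV_{R}$, $|b_{s}|\le R$ and $\int(|x|^{2-1/R}\wedge1)F_{s}(\mathrm{d}x)\le R$ for all $s$. Moreover, $\sum_{i=2}^{nT}d(\epsilon_{i-1},\epsilon_{i})\le R$.

\medskip\noindent The last condition holds for i.i.d.\ noise with any distribution, even a discrete one or one without moments. It also holds under (N) if $R$ is large. The daily levels may be random under the null.

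\subsection{The likelihood ratio}

For $v\in\cV$, the \emph{reference model} $P^{v}$ has efficient price $\int_{0}^{t}v_{s}\dd W_{s}+\Pi_{t}$, where $\Pi$ is an independent compound Poisson process with unit rate and standard normal jumps. Its noise has the same law as under $P$. Let $q_{n}$ and $p_{n}^{v}$ be the densities of $Y$ under $P$ and $P^{v}$. Define
\[
k_{s}(c,v)=\frac{(c-v)^{2}}{4\tau_{s}v},\qquad K(\sigma\mid v)=\int_{0}^{T}k_{s}(\sigma_{s},v_{s})\dd s,\qquad K_{M}(\sigma\mid v)=\int_{0}^{T}k_{s}(\sigma_{s},v_{s})\wedge M\dd s .
\]

\begin{theorem}\label{thm:lr}
Suppose that (X) and (N) hold. Then, for every $v\in\cV$, under $P$ and as $n\to\infty$,
\[
\frac{1}{\sqrt{n}}\log\frac{q_{n}(Y)}{p_{n}^{v}(Y)}\toP K(\sigma\mid v).
\]
\end{theorem}

The drift, the jumps, the leverage effect and the law of $\sigma$ all disappear from the limit. Near $\sigma=v$, the integrand is approximately $\frac12(\sigma^{2}-v^{2})^{2}/(8\tau v^{3})$, in agreement with the efficient variance $8\tau v^{3}$ known for Gaussian noise.

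\begin{remark}
The noise is what makes this generality possible. Even for a diffusion with a continuous, bounded and uniformly positive coefficient $\sigma(t,x)$, the law of $X_{1}$ can be singular (Fabes and Kenig, 1981). The likelihood ratio of the noise-free prices is then infinite for every $n$.
\end{remark}

\section{A local likelihood statistic}\label{sec:stat}

We next construct an observable substitute for $K(\sigma\mid v)$. Fix smooth, compactly supported functions $g_{1},g_{2},\ldots$ that are uniformly dense in $C_{c}(\mathbb{R})$ and satisfy $|g_{l}|,|g_{l}'|,|g_{l}''|\le l$. Any dense sequence meets these bounds once enough copies of the zero function are inserted. The $g_{l}$ serve as candidates for the unknown score.

For an integer $L\ge2$, set
\[
N=L\lfloor\sqrt{n}\rfloor,\qquad h=N/n,\qquad t_{j}=jh,\qquad I_{j}=[t_{j},t_{j+1}),\qquad j_{n}=\lfloor T/h\rfloor .
\]
Block $j$, for $0\le j<j_{n}$, consists of $Y_{jN+1},\ldots,Y_{jN+N}$. For $1\le m<N$, put
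\[
e_{m}(i)=\sqrt{\frac{2}{N}}\cos\frac{\pi m(i-1/2)}{N},\qquad \lambda_{m}=\frac{1}{2\sqrt{n}\sin(\pi m/2N)} .
\]
Then $\lambda_{m}\le L/(2m)$, and $\lambda_{m}\to L/(\pi m)$ for fixed $L$ and $m$. For each block $j$ and each $l\le L$, compute
\[
Z_{m}=\sum_{i=1}^{N}e_{m}(i)\,g_{l}(Y_{jN+i}),\qquad \hat{A}=\frac{1}{N}\sum_{i=1}^{N}g_{l}'(Y_{jN+i}),
\]
and let $\hat{B}$ be the empirical variance of the $N$ values $g_{l}(Y_{jN+i})$. If volatility equals $c$ on the block, the low-frequency $Z_{m}$ are approximately independent centered normal variables with variances $\hat{V}_{m}(c)=\hat{A}^{2}c^{2}\lambda_{m}^{2}+\hat{B}$. We call $l$ \emph{usable} if $\hat{B}\ge1/L$. Writing $\varphi(\cdot\,;V)$ for the $N(0,V)$ density, we define
\begin{equation}\label{eq:G}
\ell_{jl}(c)=\sum_{m=1}^{L^{2}}\log\varphi\big(Z_{m};\hat{V}_{m}(c)\big),\qquad
G_{j}(v)=L^{2}\wedge\max_{l,c}\big(\ell_{jl}(c)-\ell_{jl}(v)\big)^{+}.
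\end{equation}
The maximum is over usable $l\le L$ and $c\in\{1/L,2/L,\ldots,L\}$, and it is zero if no $l$ is usable. The cap $L^{2}$ limits the effect of a jump, so no returns are truncated. Finally, with $L_{n}=\lfloor(\log n)^{1/3}\rfloor$,
\begin{equation}\label{eq:Khat}
\hat{K}_{n}^{L}(v)=\frac{1}{\sqrt{n}}\sum_{j<j_{n}}\Big(\frac{1}{h}\int_{I_{j}}G_{j}(v_{s})\dd s-5\log L\Big),\qquad
\hat{K}_{n}(v)=\max_{2\le L\le L_{n}}\hat{K}_{n}^{L}(v).
\end{equation}
A block carries evidence of order $L$, whereas the search over $l$ and $c$ costs only a multiple of $\log L$. This is why the unknown noise density does not affect the limit.

\begin{theorem}\label{thm:stat}
(a) For every $R$ there is an $n_{0}(R)$ such that, for all $n\ge n_{0}(R)$ and every model satisfying (B$_{R}$),
\[
E\exp\big(\sqrt{n}\,\hat{K}_{n}(\sigma)\big)\le1 .
\]
(b) Under (X) and (N), $\ \sup_{v\in\cV}\big(K_{M}(\sigma\mid v)-\hat{K}_{n}(v)\big)^{+}\toP0$ for every $M<\infty$.
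\end{theorem}

In part (a), the statistic is evaluated at the true volatility path, which may be random and may depend on past prices.

\section{The optimal test}\label{sec:test}

A sequence of statistics $\pi_{n}\in[0,1]$ is called a \emph{valid $p$-value} for $\cH$ if, for each $v\in\cH$ and all large $n$, $P^{v}(\pi_{n}\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. This is a weak requirement, because it involves only the reference models and lets $\pi_{n}$ depend on the true noise law. Put
\[
D(\cH)=\inf_{v\in\cH}K(\sigma\mid v),\qquad \pi_{n}^{*}=1\wedge\exp\Big(-\sqrt{n}\inf_{v\in\cH}\hat{K}_{n}(v)\Big).
\]

\begin{theorem}\label{thm:main}
(a) Under (X) and (N), every valid $p$-value for $\cH$ satisfies
\[
-n^{-1/2}\log\pi_{n}\le D(\cH)+o_{p}(1).
\]
(b) If $n\ge n_{0}(R)$, then $P(\pi_{n}^{*}\le\alpha)\le\alpha$ for all $\alpha$ and every model that satisfies (B$_{R}$) and has $\sigma\in\cH$ almost surely.

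\noindent(c) Let $\cH$ be $\cH_{\mathrm{di}}$, $\cH_{u}$, $\cH_{\cup}$ or any subset of some $\cV_{R}$. Under (X) and (N),
\[
-n^{-1/2}\log\pi_{n}^{*}\toP D(\cH).
\]
\end{theorem}

For these hypotheses there is thus a sharp threshold at the significance level $e^{-x\sqrt{n}}$. On the event $\{D(\cH)>x\}$, our test rejects with probability tending to one. On $\{D(\cH)<x\}$, every test of that level rejects with probability tending to zero, even if it is designed for the true model.

The exponent $D(\cH_{\mathrm{di}})$ is the quantity in \eqref{eq:intro}, and the pattern can be minimized out. With $\sigma_{t,s}=\sigma_{t-1+s}$ and $\tau_{t,s}=\tau_{t-1+s}$, Lemma \ref{lem:trunc} gives
\begin{equation}\label{eq:Ddi}
D(\cH_{\mathrm{di}})=\min_{a\in(0,\infty)^{T}}\frac12\int_{0}^{1}\Bigg\{\Bigg(\sum_{t=1}^{T}\frac{a_{t}}{\tau_{t,s}}\ \sum_{t=1}^{T}\frac{\sigma_{t,s}^{2}}{a_{t}\tau_{t,s}}\Bigg)^{1/2}-\sum_{t=1}^{T}\frac{\sigma_{t,s}}{\tau_{t,s}}\Bigg\}\dd s .
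\end{equation}
By the Cauchy--Schwarz inequality, this is zero if and only if $\sigma$ has the product form almost everywhere. One day therefore never yields a positive exponent, however strong the leverage effect. Two days do so whenever their volatility curves are not proportional.

\subsection{Comparison with the H-index}

Take $T=1$ and a known pattern $u$. In the model of CHP, $\sigma=\sigma_{sv}u$ and the noise scale follows the pattern, so that $\tau=\tau_{0}u$. Minimizing over the level gives
\begin{equation}\label{eq:Du}
D(\cH_{u})=\frac{1}{2\tau_{0}}\Bigg\{\Big(\int_{0}^{1}\sigma_{sv,s}^{2}\dd s\Big)^{1/2}-\int_{0}^{1}\sigma_{sv,s}\dd s\Bigg\}.
\end{equation}
CHP measure heteroskedasticity by the H-index, $H(\sigma_{sv})=1-(\int\sigma_{sv}^{2})^{2}/\int\sigma_{sv}^{4}$. Both quantities are Cauchy--Schwarz gaps, but \eqref{eq:Du} uses the powers one and two where the H-index uses two and four. The next result shows that the choice matters.

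\begin{proposition}\label{prop:H}
Assume (N). Let $\hat{H}_{n}$ be a statistic with $\hat{H}_{n}\toP H(w)$ under $P^{wu}$ for every smooth positive function $w$ on $[0,1]$. Let $\pi_{n}$ be a valid $p$-value for $\cH_{u}$ that is a nonincreasing function of $\hat{H}_{n}$. Then $n^{-1/2}\log\pi_{n}\toP0$ in every model in which $\hat{H}_{n}\toP H(\sigma_{sv})<1$.
\end{proposition}

The reason is that a short, tall burst of volatility moves the H-index a great deal while carrying little information. The proposition makes no statement about the studentized and bootstrap tests of CHP, which are not functions of $\hat{H}_{n}$ alone.

\begin{remark}
For a sense of scale, let $\sigma_{sv}$ equal $0.75$ and $1.25$ on the two halves of the day, so that $H=0.18$. With $\tau_{0}^{2}=0.001$ and $n=23{,}400$, formula \eqref{eq:Du} gives $\sqrt{n}D\approx74$. This is only the leading term of $-\log\pi_{n}$, but it suggests that the data contain much more evidence than current tests extract.
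\end{remark}

\subsection{Power at a fixed level}

Exchanging the two arguments of $K$ gives the best exponent for the probability of a type II error. Let $\tilde{D}(w)=\inf_{v\in\cH}K(v\mid w)$.

\begin{corollary}\label{cor:stein}
Assume (N), with $\tau$ known.

\noindent(a) If a sequence of tests has $\limsup_{n}P^{v}(\text{reject})<1$ for all $v\in\cH$, then for all $w\in\cV$,
\[
\liminf_{n}n^{-1/2}\log P^{w}(\text{accept})\ge-\tilde{D}(w).
\]
(b) Fix $R$ and $\varepsilon>0$, and reject when $\inf_{w\in\cV_{R}}(\hat{K}_{n}(w)-\tilde{D}(w))<-\varepsilon$. Under (X) with $\sigma\in\cH$ almost surely, the rejection probability tends to zero. Under (B$_{R}$), for $n\ge n_{0}(R)$ and all $x$,
\[
P\big(\text{accept},\ \tilde{D}(\sigma)\ge x\big)\le e^{-\sqrt{n}(x-\varepsilon)}.
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}

Under independent noise with a smooth density, the evidence against the diurnal hypothesis grows like $\sqrt{n}$ times an explicit chi-square distance. The formula holds for every It\^{o} semimartingale with positive volatility, and one test attains it in all of them. Neither a long sample nor knowledge of the noise density is needed.

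The results have limits. They concern fixed alternatives and say nothing about separation rates. The penalty and block lengths in \eqref{eq:Khat} were chosen for the proofs and are far too conservative for realistic sample sizes, and we have not studied a finite sample calibration. Serially dependent and endogenous noise are not covered. Finally, size is controlled uniformly over each $\cV_{R}$, and we do not know the best exponent when uniformity over all measurable patterns is required.

\appendix
\section{Proofs}

Let $\cG_{j}=\cF_{t_{j}}\vee\sigma(\epsilon_{i}:i\le jN)$, and write $E_{j}$ and $P_{j}$ for conditioning on $\cG_{j}$. The vectors $e_{m}$ are orthonormal and orthogonal to constants. The vectors $f_{m}(i)=\sqrt{2/N}\sin(\pi mi/N)$, $1\le m<N$, are also orthonormal, and $\sum_{i'\le i}e_{m}(i')=\sqrt{n}\lambda_{m}f_{m}(i)$. Summation by parts therefore gives
\begin{equation}\label{eq:xi}
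\sum_{i=1}^{N}e_{m}(i)W_{t_{j}+i/n}=\lambda_{m}\xi_{jm},
\end{equation}
where the $\xi_{jm}$ are i.i.d.\ standard normal and $(\xi_{jm})_{m}$ is independent of $\cG_{j}$.

Each $\cV_{R}$ is separable for convergence in measure, and $K(\sigma\mid\cdot)$ and $\hat{K}_{n}$ are continuous on it by dominated convergence. Their infima over $\cH$ can thus be taken over a fixed countable subset.

\subsection{Gaussian approximation on a block}

Call block $j$ \emph{regular} if $\sum_{i=2}^{N}d(\epsilon_{jN+i-1},\epsilon_{jN+i})\le n^{-3/8}$. Under (B$_{R}$) at most $Rn^{3/8}$ blocks are irregular, and under (N) their number is $O(n^{3/8})$. For given $j$ and $l$, let $A$ and $B$ be the values at $x=X_{t_{j}}$ of $Eg_{l}'(x+\epsilon_{jN+1})$ and $\operatorname{var}g_{l}(x+\epsilon_{jN+1})$.

\begin{lemma}\label{lem:block}
Let block $j$ be regular, let $l\le L\le L_{n}$, and let $c\in[0,\log n]$ be $\cF_{t_{j}}$-measurable. Put $\varrho=\sup_{t_{j}\le s\le t_{j+1}}|X_{s}-X_{t_{j}}-c(W_{s}-W_{t_{j}})|$. On an extension of the space there are variables $\zeta_{m}$ such that the $\xi_{jm},\zeta_{m}$, $m\le L^{2}$, are i.i.d.\ standard normal given $\cG_{j}$, and the following holds for $n$ larger than an absolute constant. On $\{\varrho\le\sqrt{h}\}$, outside an event of $P_{j}$-probability at most $n^{-1/30}$,
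\[
|\hat{A}-A|+|\hat{B}-B|+\max_{m\le L^{2}}\big|Z_{m}-Ac\lambda_{m}\xi_{jm}-\sqrt{B}\zeta_{m}\big|\le n^{-1/30}+L^{2}\varrho/\sqrt{h}.
\]
\end{lemma}

\begin{proof}
Write $g=g_{l}$, $x=X_{t_{j}}$ and $x_{i}=X_{t_{j}+i/n}-x$, and index the noise of the block by $i=1,\ldots,N$. Every fixed power of $L$ is $n^{o(1)}$. Outside an event of probability $1/n$, the increments of $W$ on the block are at most $\sqrt{h}\log n$. If also $\varrho\le\sqrt{h}$, then $\max_{i}|x_{i}|\le n^{-1/4+o(1)}$. These events lie in $\cF_{T}$, so we may condition on $\cF_{T}$ and treat the $x_{i}$ as constants.

By independence and regularity, $\hat{A}-A$ and $\hat{B}-B$ have $L^{2}$-norm at most $n^{-1/4+o(1)}$. Taylor's formula gives
\[
Z_{m}=\sum_{i}e_{m}(i)g(x+\epsilon_{i})+A\sum_{i}e_{m}(i)x_{i}+\sum_{i}e_{m}(i)\big(g'(x+\epsilon_{i})-A\big)x_{i}+O\big(L\sqrt{N}\max_{i}x_{i}^{2}\big).
\]
The last two terms also have $L^{2}$-norm at most $n^{-1/4+o(1)}$. By \eqref{eq:xi}, the second term differs from $Ac\lambda_{m}\xi_{jm}$ by at most $L\sqrt{N}\varrho\le L^{2}\varrho/\sqrt{h}$.

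The first term, viewed as a vector in $\mathbb{R}^{L^{2}}$, is a sum of independent vectors given $\cG_{j}$. By regularity and $\sum_{i}e_{m}(i)=0$, its mean has norm at most $n^{-1/8+o(1)}$. Its covariance $\Sigma$ satisfies $\|\Sigma-B\,\mathrm{Id}\|\le n^{-3/8+o(1)}$, so that $\|\Sigma^{1/2}-\sqrt{B}\,\mathrm{Id}\|\le n^{-3/16+o(1)}$.

We now use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $S$ be a sum of independent centered vectors in $\mathbb{R}^{p}$ whose third absolute moments add up to $\beta$. For each $\delta>0$ there is a centered normal vector $S'$ with the same covariance such that $P(|S-S'|>3\delta)\le Cz(1+|\log z|/p)$, where $z=\beta p\delta^{-3}$ and $C$ is universal. Here $\beta\le n^{-1/4+o(1)}$, so $\delta=n^{-1/24}$ gives an exceptional probability of at most $n^{-1/8+o(1)}$. Write $S'=\Sigma^{1/2}\zeta$. The vector $\zeta$ is built from $x$, the noise of the block and extra randomness, so it is independent of $\xi_{j}$ given $\cG_{j}$. Chebyshev's inequality, applied to the remaining errors, completes the proof.
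\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}(a)}

Fix $2\le L\le L_{n}$. All bounds below are uniform in $L$ and over the models satisfying (B$_{R}$). Let $\kappa=n^{-1/(4R)}$ and $\delta=1/(30R)$. Call block $j$ \emph{good} if it is regular and $|\sigma_{s}-\sigma_{t_{j}}|\le\kappa$ on $I_{j}$. At most $R\kappa^{-R}+Rn^{3/8}\le2Rn^{3/8}$ blocks are not good.

We apply Lemma \ref{lem:block} with $c=\sigma_{t_{j}}$ and first bound $\varrho$. On a good block, $\int(\sigma-\sigma_{t_{j}})\dd W$ coincides with the integral whose integrand is clipped at $\pm\kappa$, and that integral has variance at most $\kappa^{2}h$. Put $r=Rh^{1/(2R)}$. The jump condition has three consequences on the block:
\begin{itemize}
\item a jump larger than $\sqrt{h}$ occurs with conditional probability at most $r$;
\item the compensator of the jumps with size in $(\sqrt{h},1]$ is at most $r\sqrt{h}$;
\item the compensated smaller jumps have variance at most $rh$.
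\end{itemize}
The drift is at most $Rh$. Since $r\le n^{-1/(4R)+o(1)}$, Doob's inequality gives $P_{j}(\text{good},\ \varrho>n^{-\delta}\sqrt{h})\le n^{-\delta}$ for large $n$.

Fix $l$ and a grid point $c$. Let $Z_{m}^{0}=A\sigma_{t_{j}}\lambda_{m}\xi_{jm}+\sqrt{B}\zeta_{m}$ and $V_{m}(c)=A^{2}c^{2}\lambda_{m}^{2}+B$. On a good block, outside an event of $P_{j}$-probability at most $3n^{-\delta}$, the error in Lemma \ref{lem:block} is at most $n^{-\delta+o(1)}$ and $\max_{m}|Z_{m}^{0}|\le n^{o(1)}$. If $B<1/(2L)$, then $l$ is not usable there. Otherwise all variances involved lie between $1/(4L)$ and $n^{o(1)}$. For large $n$ we then have
\[
\sup_{s\in I_{j}}\exp\big(\ell_{jl}(c)-\ell_{jl}(\sigma_{s})\big)\le\frac32\prod_{m\le L^{2}}\frac{\varphi(Z_{m}^{0};V_{m}(c))}{\varphi(Z_{m}^{0};V_{m}(\sigma_{t_{j}}))},
\]
and the product has conditional mean one.

Let $\tilde{G}_{j}=\sup_{s\in I_{j}}G_{j}(\sigma_{s})$ on good blocks and $\tilde{G}_{j}=0$ otherwise. This variable is $\cG_{j+1}$-measurable. We sum over the $L^{3}$ pairs $(l,c)$ and use the cap on the exceptional events. Because $L^{2}\le(\log n)^{2/3}$, for large $n$,
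\[
E_{j}e^{\tilde{G}_{j}}\le1+L^{3}\big(3/2+3e^{L^{2}}n^{-\delta}\big)\le2L^{3}\le L^{4}.
\]
Moreover,
\[
\sqrt{n}\hat{K}_{n}^{L}(\sigma)\le\sum_{j<j_{n}}(\tilde{G}_{j}-4\log L)+2Rn^{3/8}L^{2}-j_{n}\log2 .
\]
As $j_{n}\ge\sqrt{n}/L_{n}-1$, successive conditioning gives $E\exp(\sqrt{n}\hat{K}_{n}^{L}(\sigma))\le1/L_{n}$ for large $n$. Summing over $L$ proves the claim. \qed

\subsection{Typical blocks of a general semimartingale}

In this subsection and the next, (X) and (N) hold, and $L$ is fixed while $n\to\infty$. Put $\bar{\sigma}_{0}=0$ and $\bar{\sigma}_{j}=h^{-1}\int_{I_{j-1}}\sigma_{s}\dd s$ for $j\ge1$. Almost surely, the step process $\bar{\sigma}$, equal to $\bar{\sigma}_{j}$ on $I_{j}$, converges to $\sigma$ in $L^{2}[0,T]$, and $\max_{j}h\bar{\sigma}_{j}^{2}\to0$. Hence $h^{2}\sum_{j}(1+\bar{\sigma}_{j}^{4})\to0$. For $\cG_{j+1}$-measurable variables $S_{j}$, Lenglart's inequality then gives
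\begin{equation}\label{eq:lln}
E_{j}S_{j}^{2}\le C_{L}(1+\bar{\sigma}_{j}^{4})\ \text{ for all }j\quad\Longrightarrow\quad h\sum_{j}(S_{j}-E_{j}S_{j})\toP0 .
\end{equation}

\begin{lemma}\label{lem:dec}
There are numbers $\kappa_{n}\ge n^{-1/8}$ with the following property. If $J_{t}^{n}=X_{0}+\sum_{s\le t}\Delta X_{s}1_{\{|\Delta X_{s}|>\kappa_{n}\}}$ and $X^{n}=X-J^{n}$, then
\[
\sum_{j\le j_{n}}\ \sup_{t_{j}\le s\le t_{j+1}\wedge T}\big|X_{s}^{n}-X_{t_{j}}^{n}-\bar{\sigma}_{j}(W_{s}-W_{t_{j}})\big|^{2}\toP0 .
\]
The process $J^{n}$ has at most $n^{1/4}[X]_{T}$ jumps.
\end{lemma}

\begin{proof}
Let $b_{s}^{*}=|b_{s}|+\int(x^{2}\wedge1)F_{s}(\mathrm{d}x)$ on $[0,T]$. Almost surely, $\sum_{j}(\int_{I_{j}}b^{*})^{2}\to0$. Choose $\kappa_{n}\to0$ in $[n^{-1/8},1]$ so slowly that this sum is $o_{p}(\kappa_{n}^{2})$. The drift of $X^{n}$ is bounded by $b^{*}/\kappa_{n}$, so its contribution vanishes. What remains is a local martingale whose predictable variation is continuous and has terminal value
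\[
\int_{0}^{T}(\sigma_{s}-\bar{\sigma}_{s})^{2}\dd s+\int_{0}^{T}\!\!\int_{|x|\le\kappa_{n}}x^{2}F_{s}(\mathrm{d}x)\dd s\to0 .
\]
Stop it when this variation reaches $\varepsilon$, and apply Doob's inequality on each block. The stopped sum has mean at most $4\varepsilon$, which proves the convergence. The number of jumps of $J^{n}$ is at most $\kappa_{n}^{-2}[X]_{T}$.
\end{proof}

We now study the limiting Gaussian block. With $\lambda_{m}=L/(\pi m)$ and $V_{m}(c)=c^{2}\lambda_{m}^{2}+\tau^{2}$, Riemann sums of monotone functions give, as $L\to\infty$,
\begin{equation}\label{eq:riem}
\begin{aligned}
\frac1L\sum_{m\le L^{2}}\log\frac{V_{m}(c)}{\tau^{2}}&\to\frac1\pi\int_{0}^{\infty}\log\Big(1+\frac{c^{2}}{\tau^{2}x^{2}}\Big)\dd x=\frac{c}{\tau},\\
\frac1L\sum_{m\le L^{2}}\frac{\lambda_{m}^{2}}{V_{m}(c)}&\to\frac1\pi\int_{0}^{\infty}\frac{\mathrm{d}x}{c^{2}+\tau^{2}x^{2}}=\frac{1}{2c\tau}.
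\end{aligned}
\end{equation}
Both limits are locally uniform in $c,\tau>0$.

\begin{lemma}\label{lem:gauss}
Fix numbers $\sigma,\tau,M>0$ and use the notation of \eqref{eq:riem}. Let $Z_{m}=\sigma\lambda_{m}\xi_{m}+\tau\zeta_{m}$ with i.i.d.\ standard normal $\xi_{m},\zeta_{m}$. Let $\ell(c)=\sum_{m\le L^{2}}\log\varphi(Z_{m};V_{m}(c))$ and $|c_{L}-\sigma|\le1/L$. As $L\to\infty$,
\begin{gather}
\sup_{v>0}\Big(\frac{(\sigma-v)^{2}}{4\tau v}\wedge M-\frac{\ell(c_{L})-\ell(v)}{L}\Big)^{+}\toP0,\label{eq:g1}\\
\frac1L\sum_{m\le L^{2}}\log\frac{\varphi(Z_{m}-c_{L}\lambda_{m}\xi_{m};\tau^{2})}{\varphi(Z_{m};V_{m}(c_{L}))}\toP\frac{\sigma}{2\tau}.\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
The variables $\chi_{m}=Z_{m}^{2}/V_{m}(\sigma)$ are i.i.d.\ chi-square with one degree of freedom, and
\[
\frac{\ell(\sigma)-\ell(v)}{L}=\frac{1}{2L}\sum_{m}\log\frac{V_{m}(v)}{V_{m}(\sigma)}+\frac{1}{2L}\sum_{m}\chi_{m}\Big(\frac{V_{m}(\sigma)}{V_{m}(v)}-1\Big).
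\]
The first term increases in $v$ and tends to $(v-\sigma)/(2\tau)$. The second decreases in $v$, has variance $O(1/L)$, and tends to $(\sigma^{2}-v^{2})/(4\tau v)$. The two limits add up to $(\sigma-v)^{2}/(4\tau v)$. By monotonicity, the convergence is uniform on each interval $[v_{0},v_{1}]\subset(0,\infty)$. In particular, $\ell(c_{L})-\ell(\sigma)=o_{p}(L)$.

For $v\le v_{0}$, the first term is at least $-\sigma/(2\tau)-o(1)$ and the second is at least its value at $v_{0}$. If $v_{0}$ is small, their sum exceeds $M$ on $(0,v_{0}]$ with probability tending to one.

For $v\ge v_{1}>\sigma$, put $w_{m}=1-V_{m}(\sigma)/V_{m}(v)\in[0,1)$, which decreases in $m$. Then
\[
2\big(\ell(\sigma)-\ell(v)\big)=S(v)-\sum_{m}w_{m}(\chi_{m}-1),\qquad S(v)=\sum_{m}\big(-\log(1-w_{m})-w_{m}\big)\ge\frac12\sum_{m}w_{m}^{2}.
\]
By the law of the iterated logarithm, $|\sum_{m\le p}(\chi_{m}-1)|\le\Xi\sqrt{p}\log(p+1)$ for all $p$, where $\Xi=O_{p}(1)$. Abel summation and the Cauchy--Schwarz inequality give
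\[
\Big|\sum_{m}w_{m}(\chi_{m}-1)\Big|\le\Xi\log(L^{2}+1)\sum_{m}\frac{w_{m}}{\sqrt{m}}\le\frac{S(v)}{2}+C\,\Xi^{2}\log^{3}L .
\]
Also $S(v)\ge S(v_{1})$, and $S(v_{1})/(2L)\to(\sigma-v_{1})^{2}/(4\tau v_{1})$. Taking $v_{1}$ large proves \eqref{eq:g1}.

For \eqref{eq:g2}, note that $(c_{L}-\sigma)^{2}\sum_{m}\lambda_{m}^{2}=O(1)$. Together with \eqref{eq:riem}, this shows that replacing $c_{L}$ by $\sigma$ changes the sum by $O_{p}(1)$. The sum then equals $\frac12\sum_{m}\{\log(V_{m}(\sigma)/\tau^{2})+\chi_{m}-\zeta_{m}^{2}\}$. The variables $\chi_{m}-\zeta_{m}^{2}$ are independent and centered, and their variances $4\sigma^{2}\lambda_{m}^{2}/V_{m}(\sigma)$ add up to $O(L)$. The claim follows from \eqref{eq:riem}.
\end{proof}

We return to the data. For usable $l$ and grid points $c$, define
\begin{equation}\label{eq:R}
\mathcal{R}_{j}(l,c)=\prod_{m\le L^{2}}\frac{\varphi(Z_{m}-\hat{A}c\lambda_{m}\xi_{jm};\hat{B})}{\varphi(Z_{m};\hat{V}_{m}(c))},
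\end{equation}
and put $\mathcal{R}_{j}(l,c)=1$ if $l$ is not usable. Let $\Lambda_{j}=\max_{l,c}\log^{+}\mathcal{R}_{j}(l,c)$. For $s\in I_{j}$, set
\[
\mathcal{E}_{1}(s)=\sup_{v>0}\Big(k_{s}(\sigma_{s},v)\wedge M-\frac{G_{j}(v)}{L}\Big)^{+},\qquad \mathcal{E}_{2}(s)=\Big(\frac{\sigma_{s}}{2\tau_{s}}\wedge M-\frac{\Lambda_{j}}{L}\Big)^{+}.
\]
Both take values in $[0,M]$.

\begin{lemma}\label{lem:typ}
For every $M$, $\ \lim_{L\to\infty}\limsup_{n\to\infty}E\int_{0}^{t_{j_{n}}}(\mathcal{E}_{1}(s)+\mathcal{E}_{2}(s))\dd s=0$.
\end{lemma}

\begin{proof}
Let $s$ be an independent uniform point of $[0,T]$, let $j=\lfloor s/h\rfloor$, and write $\theta=(s,X_{s},\sigma_{s})$. Then $(s,X_{t_{j}},\bar{\sigma}_{j})\toP\theta$. Apply Lemma \ref{lem:block} with $c=\bar{\sigma}_{j}\wedge\log n$. With probability tending to one, block $j$ is complete and regular and contains no jump of $J^{n}$. Lemma \ref{lem:dec} then gives $\varrho/\sqrt{h}\toP0$. For each $l\le L$, we obtain, jointly with $\theta$,
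\[
\big(\hat{A},\hat{B},(\xi_{jm},Z_{m})_{m}\big)\overset{d}{\rightarrow}\Big(A_{l},B_{l},\big(\xi_{m},\ A_{l}\sigma_{s}\tfrac{L}{\pi m}\xi_{m}+\sqrt{B_{l}}\zeta_{m}\big)_{m}\Big).
\]
Here $A_{l}$ and $B_{l}$ are the values at $x=X_{s}$ of $Eg_{l}'(x+\omega_{s}\eta_{1})$ and $\operatorname{var}g_{l}(x+\omega_{s}\eta_{1})$, and the $\xi_{m},\zeta_{m}$ are i.i.d.\ standard normal and independent of $\theta$. Since $\theta$ does not depend on $n$, the convergence is stable with respect to $\theta$. It therefore applies to bounded functions that are measurable in $\theta$ and continuous in the other arguments.

Integration by parts gives $A_{l}=\omega_{s}^{-1}E[g_{l}(x+\omega_{s}\eta_{1})\psi(\eta_{1})]$, and $E\psi(\eta_{1})=0$ (see \eqref{eq:score} below). Thus $\tau_{s}^{2}A_{l}^{2}/B_{l}$ is the squared correlation of $g_{l}(x+\omega_{s}\eta_{1})$ and $\psi(\eta_{1})$. By density, its supremum over $l$ is one. Given $\varepsilon>0$, let $l^{*}(\theta)$ be the first index with $A_{l}\ne0$ and $\tau^{*}:=\sqrt{B_{l}}/|A_{l}|\le(1+\varepsilon)\tau_{s}$.

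The event $\{l^{*}\le L,\ B_{l^{*}}>1/L,\ \sigma_{s}\le L\}$ has probability tending to one as $L\to\infty$. On it, bound $G_{j}$ and $\Lambda_{j}$ from below by keeping only $l=l^{*}$ and $c=\lceil L\sigma_{s}\rceil/L$. For $L\ge M$, the resulting upper bounds on $\mathcal{E}_{1}$ and $\mathcal{E}_{2}$ are continuous in $(\hat{A},\hat{B},\lambda,\xi,Z)$ wherever $\hat{A}\ne0$ and $\hat{B}>1/L$. Indeed, $\ell_{jl}(v)\to-\infty$ locally uniformly as $v\to\infty$, so only a bounded range of $v$ matters.

Let $n\to\infty$, divide $Z_{m}$ by $A_{l^{*}}$, and apply Lemma \ref{lem:gauss} conditionally on $\theta$, with $\tau^{*}$ in place of $\tau$. By bounded convergence, the iterated upper limit in the statement is at most $2\varepsilon MT$. Finally let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}(b)]
Fix $L$. For large $n$ we have $L\le L_{n}$ and $1/L\le1/(h\sqrt{n})\le2/L$. Simultaneously for all $v$,
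\[
\hat{K}_{n}(v)\ge K_{M}(\sigma\mid v)-\int_{0}^{t_{j_{n}}}\mathcal{E}_{1}(s)\dd s-Mh-\frac{10\,T\log L}{L}.
\]
Lemma \ref{lem:typ} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lr}}

Let $\phi_{i}$ be the density of $\epsilon_{i}$, and let $\Phi_{n}=\prod_{i}\phi_{i}(\epsilon_{i})$. We compare both $q_{n}(Y)$ and $p_{n}^{v}(Y)$ with $\Phi_{n}$. The first comparison is a pathwise form of the variational bound on mutual information of Barber and Agakov (2003). We apply it to $W$, whose law is known, and so never need the law of $X$.

\begin{lemma}\label{lem:q}
$\displaystyle n^{-1/2}\log\frac{q_{n}(Y)}{\Phi_{n}}\le-\int_{0}^{T}\frac{\sigma_{s}}{2\tau_{s}}\dd s+o_{p}(1)$.
\end{lemma}

\begin{proof}
Regard $\mathcal{R}(\xi,Y)=\prod_{j<j_{n}}(1+L^{3})^{-1}\{1+\sum_{l,c}\mathcal{R}_{j}(l,c)\}$ as a function of the array $\xi=(\xi_{jm})$ and of the data. For each fixed $y$, we have $E\mathcal{R}(\xi,y)=1$, because the $\xi_{jm}$ are i.i.d.\ standard normal and each factor in \eqref{eq:R} has mean one. Given $\cF_{T}$, the data have the positive density $\prod_{i}\phi_{i}(y_{i}-X_{i/n})$, whose value at $Y$ is $\Phi_{n}$. Hence
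\[
E\Big[\frac{q_{n}(Y)}{\Phi_{n}}\mathcal{R}(\xi,Y)\Big]=\int q_{n}(y)\,E\mathcal{R}(\xi,y)\dd y=1 .
\]
By Markov's inequality, $\log(q_{n}(Y)/\Phi_{n})\le-\sum_{j}(\Lambda_{j}-4\log L)+O_{p}(1)$. Divide by $\sqrt{n}$ and use Lemma \ref{lem:typ}, letting first $n$, then $L$ and then $M$ tend to infinity.
\end{proof}

The second comparison needs some facts about the score. Let $\Delta(t,x)=\log\phi(x)-\log\phi(x-t)+t\psi(x)$. Since $\psi$ is Lipschitz,
\begin{equation}\label{eq:lip}
|\Delta(t,x)-\Delta(t',x)|\le C|t-t'|(|t|+|t'|),\qquad\Delta(0,x)=0 .
\end{equation}
The identity $E\exp\{t\psi(\eta_{1})-\Delta(t,\eta_{1})\}=1$ then gives $Ee^{t\psi(\eta_{1})}\le e^{Ct^{2}}$. So $\psi(\eta_{1})$ has moments of all orders, and expanding the identity at $t=0$ yields
\begin{equation}\label{eq:score}
E\psi(\eta_{1})=0,\qquad E\Delta(t,\eta_{1})=\mathcal{I}t^{2}/2+O(|t|^{3}).
\end{equation}

\begin{lemma}\label{lem:p}
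For $v\in\cV$, $\displaystyle\ n^{-1/2}\log\frac{p_{n}^{v}(Y)}{\Phi_{n}}\ge-\int_{0}^{T}\frac{\sigma_{s}^{2}+v_{s}^{2}}{4\tau_{s}v_{s}}\dd s-o_{p}(1)$.
\end{lemma}

\begin{proof}
Fix $L$. In this proof $C$ does not depend on $n$ or $L$, and $\Theta=T+\int_{0}^{T}\sigma_{s}^{2}\dd s$. Let $\bar{v}_{j}=\inf_{I_{j}}v$ and $\tau_{j}=\tau_{t_{j}}$. Let $o_{j}$ be the oscillation of $\omega$ on $[t_{j},t_{j+1}]$, so that $\sum_{j}o_{j}\le C$.

The efficient price of the reference model has the law of $U+U'+\Pi$. Here the three terms are independent, and $U$ and $U'$ are Gaussian martingales with spot variances $\bar{v}^{2}$ and $v^{2}-\bar{v}^{2}$. A discrete Brownian bridge on a block has covariance eigenvectors $f_{m}$ and eigenvalues $\lambda_{m}^{2}$. Therefore
\[
U_{t_{j}+i/n}=U_{t_{j}}+\frac{i}{N}(U_{t_{j+1}}-U_{t_{j}})+\bar{v}_{j}\sum_{m<N}\lambda_{m}\gamma_{jm}f_{m}(i),
\]
where the $\gamma_{jm}$ are i.i.d.\ standard normal and independent of the endpoints. Let $\xi_{jm}'$ be the coefficients in the same expansion of $W$, with $1$ in place of $\bar{v}_{j}$. For $m\le L^{2}$, put
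\[
\zeta_{jm}=\tau_{j}\sum_{i=1}^{N}f_{m}(i)\frac{\psi(\eta_{jN+i})}{\omega_{t_{j}+i/n}},\qquad Z_{jm}'=\bar{\sigma}_{j}\lambda_{m}\xi_{jm}'+\tau_{j}\zeta_{jm},\qquad V_{jm}=\bar{v}_{j}^{2}\lambda_{m}^{2}+\tau_{j}^{2}.
\]
The $\zeta_{jm}$ are centered, with bounded fourth moments and variance $1+O(o_{j})$.

\emph{Step 1: a reference path that tracks $X$.} Given $\cF_{T}$ and the noise, we draw $(U,U',\Pi)$ from a different law, using fresh i.i.d.\ standard normal variables $\rho_{j}$ and $\gamma_{jm}'$. First draw $U'$ from its original law and set $\tilde{X}=X^{n}-U'$. Since $\int(v^{2}-\bar{v}^{2})\to0$, the convergence in Lemma \ref{lem:dec} also holds for $\tilde{X}$. Then make three changes.
\begin{enumerate}
\item Let $y_{1}=J_{1/n}^{n}$ and $y_{i}=J_{i/n}^{n}-J_{(i-1)/n}^{n}$ for $i\ge2$. Condition $\Pi$ to have exactly one jump, within $n^{-2}$ of $y_{i}$, in each sampling interval with $y_{i}\ne0$, and no other jumps.
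\item Set $U_{t_{j}}=\tilde{X}_{t_{j}}+\sqrt{h}\,\rho_{j}/L$ for $1\le j\le j_{n}$, and put $\rho_{0}=0$.
\item For $m\le L^{2}$, set $\gamma_{jm}=\bar{v}_{j}\lambda_{m}Z_{jm}'/V_{jm}+\tau_{j}V_{jm}^{-1/2}\gamma_{jm}'$.
\end{enumerate}
The other $\gamma_{jm}$ and the increments of $U$ after $t_{j_{n}}$ keep their original laws. When we use \eqref{eq:lln}, we add the auxiliary normal variables of earlier blocks to $\cG_{j}$.

Let $\Gamma=\Gamma_{1}\Gamma_{2}\Gamma_{3}$ be the density of the new law with respect to the original one, evaluated at the draw, with one factor for each change. Let $d_{i}=(U+U'+\Pi-X)_{i/n}$. The conditional mean of $\Gamma^{-1}\prod_{i}\phi_{i}(\epsilon_{i}-d_{i})$ is at most $p_{n}^{v}(Y)$. Markov's inequality gives
\begin{equation}\label{eq:is}
\log\frac{p_{n}^{v}(Y)}{\Phi_{n}}\ge\sum_{i}\frac{\psi(\eta_{i})d_{i}}{\omega_{i/n}}-\cQ(d)-\log\Gamma-O_{p}(1),\qquad\cQ(d)=\sum_{i}\Delta\Big(\frac{d_{i}}{\omega_{i/n}},\eta_{i}\Big).
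\end{equation}

\emph{Step 2: the cost of jumps and endpoints.} Only $O_{p}(n^{1/4})$ of the $y_{i}$ are nonzero, and $\sum_{i}y_{i}^{2}=O_{p}(n^{1/4})$ by the Cauchy--Schwarz inequality. The event in change 1 has probability at least $e^{-T}\prod_{y_{i}\ne0}n^{-3}\varphi(|y_{i}|+1;1)$. Hence $\log\Gamma_{1}=O_{p}(n^{1/4}\log n)$. A comparison of normal densities gives
\[
\log\Gamma_{2}\le Cj_{n}\log L+\frac{C}{h}\sum_{j<j_{n}}(U_{t_{j+1}}-U_{t_{j}})^{2}.
\]
By Lemma \ref{lem:dec} and \eqref{eq:lln}, the last sum is at most $C\Theta+o_{p}(1)$. Therefore
\begin{equation}\label{eq:cost}
n^{-1/2}\log(\Gamma_{1}\Gamma_{2})\le C\Theta L^{-1}\log L+o_{p}(1).
\end{equation}

\emph{Step 3: reduction to low frequencies.} Write $d=d^{0}+d^{1}$. On block $j$, the vector $d^{0}$ equals $d_{j}^{0}=\sum_{m\le L^{2}}d_{jm}f_{m}$, where
\[
d_{jm}=\lambda_{m}(\bar{v}_{j}\gamma_{jm}-\bar{\sigma}_{j}\xi_{jm}')=-\frac{\tau_{j}^{2}\lambda_{m}}{V_{jm}}\bar{\sigma}_{j}\xi_{jm}'+\frac{\bar{v}_{j}^{2}\lambda_{m}^{2}}{V_{jm}}\tau_{j}\zeta_{jm}+\frac{\bar{v}_{j}\lambda_{m}\tau_{j}}{\sqrt{V_{jm}}}\gamma_{jm}' .
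\]
After the last block, $d^{0}=0$. We have $E_{j}d_{jm}^{2}\le C(1+\bar{\sigma}_{j}^{2})(1\wedge\lambda_{m}^{2})$ and $\sum_{m}(1\wedge\lambda_{m}^{2})\le CL$. By \eqref{eq:lln}, the Euclidean norm of $d^{0}$ satisfies $n^{-1/2}\|d^{0}\|^{2}\le C\Theta+o_{p}(1)$.

The vector $d^{1}$ consists of four parts:
\begin{itemize}
\item the interpolated endpoint errors, with squared norm at most $\rho_{j}^{2}+\rho_{j+1}^{2}$ on block $j$;
\item the frequencies $m>L^{2}$, whose squared norm on block $j$ has conditional mean $(\bar{v}_{j}^{2}+\bar{\sigma}_{j}^{2})\sum_{m>L^{2}}\lambda_{m}^{2}\le C(1+\bar{\sigma}_{j}^{2})$;
\item the remainders from Lemma \ref{lem:dec} and the incomplete last block, with total squared norm $N\cdot o_{p}(1)$;
\item the differences $(\Pi-J^{n})_{i/n}$, each bounded by $T/n$.
\end{itemize}
Hence $n^{-1/2}\|d^{1}\|^{2}\le C\Theta/L+o_{p}(1)$. Since $d^{1}$ is independent of the noise, $\sum_{i}\psi(\eta_{i})d_{i}^{1}/\omega_{i/n}=O_{p}(n^{1/4})$. By \eqref{eq:lip}, $|\cQ(d)-\cQ(d^{0})|\le C\|d^{1}\|(\|d^{0}\|+\|d^{1}\|)$. Replacing $d$ by $d^{0}$ in \eqref{eq:is} therefore costs at most $\sqrt{n}\,(C\Theta L^{-1/2}+o_{p}(1))$.

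\emph{Step 4: quadratic approximation.} Let $\cQ_{j}$ be the part of $\cQ$ that belongs to block $j$. Take $z=\sum_{m\le L^{2}}z_{m}f_{m}$ with fixed coefficients. By \eqref{eq:lip} and \eqref{eq:score}, $\cQ_{j}(z)$ has variance $O(1/N)$ and mean $\|z\|^{2}/(2\tau_{j}^{2})+O(o_{j}+N^{-1/2})$. By \eqref{eq:lip}, $\cQ_{j}$ is Lipschitz on balls, with a deterministic constant. A finite net then gives, for each $M$,
\[
h\sum_{j}E\sup_{\|z\|\le M}\Big|\cQ_{j}(z)-\frac{\|z\|^{2}}{2\tau_{j}^{2}}\Big|\to0 .
\]
If $\|d_{j}^{0}\|>M$, the same difference at $z=d_{j}^{0}$ is at most $C\|d_{j}^{0}\|^{2}$. Moreover,
\[
E_{j}\big[\|d_{j}^{0}\|^{2}1_{\{\|d_{j}^{0}\|>M\}}\big]\le C_{L}\min\big\{1+\bar{\sigma}_{j}^{2},\ (1+\bar{\sigma}_{j}^{4})/M^{2}\big\}.
\]
After multiplication by $h$ and summation over $j$, the right side tends to zero as $n\to\infty$ and then $M\to\infty$. With \eqref{eq:lln}, this shows that $\cQ(d^{0})=\sum_{j,m}d_{jm}^{2}/(2\tau_{j}^{2})+o_{p}(\sqrt{n})$.

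\emph{Step 5: the main term.} Change 3 draws $\gamma_{jm}$ from the posterior of a standard normal variable $\gamma$, given that an observation with law $N(\bar{v}_{j}\lambda_{m}\gamma,\tau_{j}^{2})$ equals $Z_{jm}'$. Also, $Z_{jm}'-\bar{v}_{j}\lambda_{m}\gamma_{jm}=\tau_{j}\zeta_{jm}-d_{jm}$. Bayes' formula therefore gives the exact identity
\[
\sum_{j,m}\Big(\frac{d_{jm}\zeta_{jm}}{\tau_{j}}-\frac{d_{jm}^{2}}{2\tau_{j}^{2}}\Big)-\log\Gamma_{3}=\sum_{j}S_{j},\qquad S_{j}=\sum_{m\le L^{2}}\log\frac{\varphi(Z_{jm}';V_{jm})}{\varphi(\tau_{j}\zeta_{jm};\tau_{j}^{2})}.
\]
The linear term on the left equals $\sum_{i}\psi(\eta_{i})d_{i}^{0}/\omega_{i/n}$. The $S_{j}$ satisfy the condition in \eqref{eq:lln}, and
\[
E_{j}S_{j}=-\frac12\sum_{m\le L^{2}}\Big\{\log\frac{V_{jm}}{\tau_{j}^{2}}+(\bar{\sigma}_{j}^{2}-\bar{v}_{j}^{2})\frac{\lambda_{m}^{2}}{V_{jm}}\Big\}+O(L^{2}o_{j}).
\]
By \eqref{eq:riem}, there are numbers $\delta_{L}\to0$ such that
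\[
n^{-1/2}\sum_{j}S_{j}\ge-\int_{0}^{T}\Big(\frac{v_{s}}{2\tau_{s}}+\frac{\sigma_{s}^{2}-v_{s}^{2}}{4\tau_{s}v_{s}}\Big)\dd s-\delta_{L}\Theta-o_{p}(1).
\]
Combine this with \eqref{eq:is}, \eqref{eq:cost} and Steps 3 and 4, and let $L\to\infty$.
\end{proof}

\begin{proof}[Completion of the proof]
Since $(\sigma^{2}+v^{2})/(4\tau v)-\sigma/(2\tau)=(\sigma-v)^{2}/(4\tau v)$, Lemmas \ref{lem:q} and \ref{lem:p} give the upper bound. For the lower bound, take any statistic $\mathsf{e}_{n}\ge0$ whose mean under $P^{v}$ is at most one. Then $E[\mathsf{e}_{n}\,p_{n}^{v}(Y)/q_{n}(Y)]\le1$, so
\begin{equation}\label{eq:e}
\log\mathsf{e}_{n}\le\log\frac{q_{n}(Y)}{p_{n}^{v}(Y)}+O_{p}(1).
\end{equation}
The model $P^{v}$ satisfies (B$_{R}$) for some $R$. By Theorem \ref{thm:stat}(a), we may take $\mathsf{e}_{n}=\exp(\sqrt{n}\hat{K}_{n}(v))$. Now apply Theorem \ref{thm:stat}(b) and let $M\to\infty$.
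\end{proof}

\subsection{Proofs for Section \ref{sec:test}}

\begin{lemma}\label{lem:trunc}
Let $\sigma\in L^{2}[0,T]$ be positive almost everywhere, and let $\cH$ be as in Theorem \ref{thm:main}(c). Then $\inf_{v\in\cH}K_{M}(\sigma\mid v)\uparrow D(\cH)$ as $M\to\infty$. Moreover, \eqref{eq:Ddi} holds.
\end{lemma}

\begin{proof}
Denote the increasing limit by $D_{\infty}$, so that $D_{\infty}\le D(\cH)<\infty$. On $\cV_{R}$ we have $k_{s}(\sigma_{s},v_{s})\le C(1+\sigma_{s}^{2})$. Hence $K_{M}\to K$ uniformly there, which settles the case $\cH\subset\cV_{R}$.

In the other cases, choose $v^{M}\in\cH$ with $K_{M}(\sigma\mid v^{M})\to D_{\infty}$, and put $k_{s}(c,0)=k_{s}(c,\infty)=\infty$ for $c>0$. If $v'$ is the value $v$ clipped to $[1/r,r]$, convexity gives $k_{s}(c,v')\le k_{s}(c,v)+k_{s}(c,1)$. By dominated convergence, any finite value $K(\sigma\mid v)$ is thus approached by the clipped versions of $v$.

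For $\cH_{u}$ and $\cH_{\cup}$, a subsequence of $v^{M}$ converges almost everywhere in $[0,\infty]$ to some $v$; for $\cH_{\cup}$ this is Helly's theorem. Fatou's lemma gives $K(\sigma\mid v)\le D_{\infty}$, so $0<v<\infty$ almost everywhere. In the first case $v\in\cH_{u}$. In the second, the clipped versions of $v$ agree almost everywhere with elements of $\cH_{\cup}$. Either way, $D(\cH)\le D_{\infty}$.

For $\cH_{\mathrm{di}}$, let $\Psi(a,s)=\inf_{u>0}\sum_{t}k_{t-1+s}(\sigma_{t,s},a_{t}u)$, which is infinite if some $a_{t}=0$. For positive $a$, the infimum is attained at
\[
u_{s}^{2}=\frac{\sum_{t}\sigma_{t,s}^{2}/(a_{t}\tau_{t,s})}{\sum_{t}a_{t}/\tau_{t,s}},
\]
and $\int_{0}^{1}\Psi(a,s)\dd s$ is the expression minimized in \eqref{eq:Ddi}. Clipping this $u$ and approximating it by step functions shows that $D(\cH_{\mathrm{di}})=\inf_{a}\int\Psi(a,s)\dd s$.

Write $v^{M}=a^{M}u^{M}$ with $\max_{t}a_{t}^{M}=1$, and pass to a subsequence with $a^{M}\to a$. Fix $s$ with all $\sigma_{t,s}>0$. Along any further subsequence on which $\sum_{t}k_{t-1+s}(\sigma_{t,s},a_{t}^{M}u_{s}^{M})\wedge M$ is bounded, every $a_{t}^{M}u_{s}^{M}$ stays in a compact subset of $(0,\infty)$. The lower limit of this sum is therefore at least $\Psi(a,s)$. Fatou's lemma gives $\int\Psi(a,s)\dd s\le D_{\infty}$. So $a$ is positive, it attains the minimum, and $D(\cH_{\mathrm{di}})\le D_{\infty}$.
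\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Fix $v\in\cH$ and $\delta\in(0,1)$. By validity, $\delta\pi_{n}^{\delta-1}$ has mean at most one under $P^{v}$ for large $n$. By \eqref{eq:e} and Theorem \ref{thm:lr},
\[
-(1-\delta)\,n^{-1/2}\log\pi_{n}\le K(\sigma\mid v)+o_{p}(1).
\]
This holds simultaneously for finitely many $v$. Exhaust a countable subset of $\cH$ that gives the infimum, and let $\delta\to0$.

(b) If $\sigma\in\cH$, then $\inf_{v\in\cH}\hat{K}_{n}(v)\le\hat{K}_{n}(\sigma)$. Apply Theorem \ref{thm:stat}(a) and Markov's inequality.

(c) By (b), $\pi_{n}^{*}$ is valid, so (a) gives the upper bound. Theorem \ref{thm:stat}(b) and Lemma \ref{lem:trunc} give the lower bound.
\end{proof}

The last two proofs use a change of measure. Let $v,w\in\cV$, and let $E_{n}$ be events determined by the data with $\liminf_{n}P^{v}(E_{n})>0$. Intersect $E_{n}$ with the event $\{\log(p_{n}^{v}/p_{n}^{w})\le\sqrt{n}(K(v\mid w)+\varepsilon)\}$, whose $P^{v}$-probability tends to one by Theorem \ref{thm:lr}. Letting $\varepsilon\to0$ gives
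\begin{equation}\label{eq:com}
\liminf_{n}n^{-1/2}\log P^{w}(E_{n})\ge-K(v\mid w).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:H}]
Take a smooth function $\chi\ge0$, not identically zero, with support in $(0,1)$. Put $w_{r}(s)=1+r\chi(r^{3}s)$. As $r\to\infty$, we have $\int w_{r}^{2}\to1$ and $\int w_{r}^{4}\to\infty$. So $H(w_{r})\to1$, while $K(w_{r}u\mid u)=O(1/r)$. For $x<1$ and large $r$, consistency gives $P^{w_{r}u}(\hat{H}_{n}\ge x)\to1$. By \eqref{eq:com}, $n^{-1/2}\log P^{u}(\hat{H}_{n}\ge x)\to0$. Validity and monotonicity imply that $\pi_{n}\ge P^{u}(\hat{H}_{n}\ge x)$ on the event $\{\hat{H}_{n}\le x\}$. Let $x\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stein}]
Part (a) is \eqref{eq:com} applied to the acceptance regions. For (b), suppose first that $\sigma\in\cH$. Then $\tilde{D}(w)\le K(\sigma\mid w)$ for all $w$. Since $K_{M}\to K$ uniformly on $\cV_{R}$, Theorem \ref{thm:stat}(b) shows that the rejection probability vanishes. Under (B$_{R}$), acceptance implies $\hat{K}_{n}(\sigma)\ge\tilde{D}(\sigma)-\varepsilon$, and Theorem \ref{thm:stat}(a) gives the stated bound.
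\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, T. G., and T. Bollerslev, 1997, Intraday periodicity and volatility persistence in financial markets, \emph{Journal of Empirical Finance} 4, 115--158.
\item Andersen, T. G., M. Thyrsgaard, and V. Todorov, 2019, Time-varying periodicity in intraday volatility, \emph{Journal of the American Statistical Association} 114, 1695--1707.
\item Backhoff-Veraguas, J., and C. Unterberger, 2023, On the specific relative entropy between martingale diffusions on the line, arXiv:2207.03312.
\item Bahadur, R. R., 1967, Rates of convergence of estimates and test statistics, \emph{Annals of Mathematical Statistics} 38, 303--324.
\item Barber, D., and F. Agakov, 2003, The IM algorithm: A variational approach to information maximization, \emph{Advances in Neural Information Processing Systems} 16.
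\item \emph{The Bass martingale as the maximum entropy martingale}, 2027, preprint, arXiv:2612.46621.
\item Bibinger, M., M. Jirak, and M. Vetter, 2017, Nonparametric change-point analysis of volatility, \emph{Annals of Statistics} 45, 1542--1578.
\item Brutsche, J., and L. Riepl, 2026, Sharp adaptive nonparametric testing for constant volatility, arXiv:2604.25668.
\item Bull, A. D., 2017, Semimartingale detection and goodness-of-fit tests, \emph{Annals of Statistics} 45, 1254--1283.
\item Christensen, K., U. Hounyo, and M. Podolskij, 2018, Is the diurnal pattern sufficient to explain intraday variation in volatility? A nonparametric assessment, \emph{Journal of Econometrics} 205, 336--362; arXiv:2601.16613.
\item Fabes, E. B., and C. E. Kenig, 1981, Examples of singular parabolic measures and singular transition probability densities, \emph{Duke Mathematical Journal} 48, 845--856.
\item Gantert, N., 1991, \emph{Einige gro\ss{}e Abweichungen der Brownschen Bewegung}, dissertation, Universit\"{a}t Bonn.
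\item Gloter, A., and J. Jacod, 2001, Diffusions with measurement errors. I. Local asymptotic normality, \emph{ESAIM: Probability and Statistics} 5, 225--242.
\item Huber, P. J., 1965, A robust version of the probability ratio test, \emph{Annals of Mathematical Statistics} 36, 1753--1758.
\item Kokoszka, P., T. Kutta, N. Mohammadi, H. Wang, and S. Wang, 2024, Detection of a structural break in intraday volatility pattern, arXiv:2404.11813.
\item Pollard, D., 2002, \emph{A User's Guide to Measure Theoretic Probability}, Cambridge University Press.
\item Raghavachari, M., 1970, On a theorem of Bahadur on the rate of convergence of test statistics, \emph{Annals of Mathematical Statistics} 41, 1695--1699.
\item Rei\ss{}, M., 2011, Asymptotic equivalence for inference on the volatility from noisy observations, \emph{Annals of Statistics} 39, 772--802.
\item Stone, C. J., 1975, Adaptive maximum likelihood estimators of a location parameter, \emph{Annals of Statistics} 3, 267--284.
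\item Vetter, M., and H. Dette, 2012, Model checks for the volatility under microstructure noise, \emph{Bernoulli} 18, 1421--1447.
\item Wasserman, L., A. Ramdas, and S. Balakrishnan, 2020, Universal inference, \emph{Proceedings of the National Academy of Sciences} 117, 16880--16890.
\end{list}

\end{document}
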